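\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bx}{\bm{x}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title{Uniform $\calC^k$ Approximation with Sublinearly Many Antisymmetric Factors and Linear Embedding Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
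An antisymmetric function of $n$ points in $\R^d$ can be approximated by a sum of $K$ terms, each a totally symmetric function times an antisymmetric factor fixed in advance. For $d\ge3$, the best previous bound was $K\le dn+1$ in the uniform norm, and at least exponential in $n$ in the uniform $\calC^k$ norms. We prove that, for fixed $d\ge3$ and $k\ge0$, $o(n)$ smooth factors suffice and at least $2\lfloor\log_2 n\rfloor+1$ are necessary. For $d=2$, a number depending only on $k$ suffices. We also show that the least embedding dimension of Deep Sets for $\calC^k$ approximation is linear in $n$, and we determine it up to an additive error $O(d\lceil n/k\rceil)$. For every permutation group $G$ and $k\geq1$, we determine the number of $G$-invariant features needed within a factor of two, up to one feature.
\end{abstract}

\section{Introduction}

Neural networks for point clouds and many-particle systems usually have permutation symmetry built into their design. Deep Sets \cite{Zaheer} obtains invariance by adding up features of the individual points. Models of fermions, such as FermiNet \cite{Pfau}, obtain antisymmetry from a small number of antisymmetric blocks. The cost of these models grows with the number of features and blocks, so it is natural to ask how many are needed for universality. Since forces and local energies involve derivatives, the question is of interest in the $\calC^k$ norms as well as in the uniform norm.

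Ganguly, Tran and Sarkar \cite{GTS} showed that both numbers can be chosen independently of the target function, the accuracy and $k$. Their families generate all invariant or antisymmetric polynomials, and are therefore large. In this paper we fix $k$ and show that far smaller families are enough.

\subsection{Background}

Let $n\ge2$ and $V=(\R^d)^n$. The symmetric group $\calS_n$ permutes the points of $\bx=(\bx_1,\dots,\bx_n)\in V$ by $\sigma.\bx=(\bx_{\sigma(1)},\dots,\bx_{\sigma(n)})$. For a subgroup $G\le\calS_n$, a function $f:V\to\R$ is \emph{$G$-invariant} if $f(\sigma.\bx)=f(\bx)$ for all $\sigma\in G$. It is \emph{totally symmetric} if this holds for $G=\calS_n$, and \emph{$n$-antisymmetric} if $f(\sigma.\bx)=\sgn(\sigma)f(\bx)$ for all $\sigma\in\calS_n$. For compact $\Omega\subset\R^d$, errors are measured by
\[
\|f\|_{\calC^k}=\sum_{|\alpha|\le k}\max_{\Omega^n}|\partial^\alpha f|.
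\]

\begin{definition}[Universal invariant map]
A $G$-invariant $\calC^k$ map $\Phi:V\to\R^M$ is \emph{$\calC^k$-universal on $\Omega$} if, for every $G$-invariant $f\in\calC^k(V)$ and every $\epsilon>0$, some $\rho\in\calC^k(\R^M)$ satisfies $\|f-\rho\circ\Phi\|_{\calC^k}<\epsilon$.
\end{definition}

\begin{definition}[Universal antisymmetric family]
A family of $n$-antisymmetric functions $\psi_1,\dots,\psi_K\in\calC^k(V)$ is \emph{$\calC^k$-universal on $\Omega$} if, for every $n$-antisymmetric $f\in\calC^k(V)$ and every $\epsilon>0$, there are totally symmetric $g_j\in\calC^k(V)$ with $\|f-\sum_jg_j\psi_j\|_{\calC^k}<\epsilon$.
\end{definition}

For $\Omega=[0,1]^d$, let $M_k^G$ and $K_k(n,d)$ be the least possible $M$ and $K$. The \emph{embedding dimension} $M_k(n,d)$ is the least $M$ when $G=\calS_n$ and $\Phi$ has the Deep Sets form $\sum_i\phi(\bx_i)$. The choice of the cube is immaterial to our bounds. Our constructions work for all compact $\Omega$ at once, and our lower bounds hold whenever $\Omega$ has an interior point.

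\begin{theorem}[Ganguly, Tran and Sarkar \cite{GTS}]\label{thm:GTS}
Every $G$-invariant, respectively $n$-antisymmetric, $\calC^k$ function is a $\calC^k$ limit on $\Omega^n$ of polynomials with the same symmetry. The $n$-antisymmetric polynomials are generated, as a module over the totally symmetric ones, in degrees at most $\binom n2$. Moreover,
\[
M_k(n,d)\le\binom{n+d}{d},\qquad K_k(n,d)\le\binom{\binom n2+dn}{dn}.
\]
\end{theorem}

By this theorem and the $\calC^k$ Weierstrass theorem, $\rho$ and the $g_j$ can always be taken to be polynomials. The last bound is an estimate for the number of module generators. For $d=2$ that number is the Catalan number $\frac1{n+1}\binom{2n}n$ \cite{Haiman}, which is already exponential in $n$. The lower bound in \cite{GTS} also concerns module generators, and does not apply to $K_k(n,d)$ for fixed $k$.

More is known without derivatives. An embedding dimension of $2nd+1$ suffices for $k=0$ \cite{DG,Amir}, and lower bounds are given in \cite{SNS}. Following Chen and Lu \cite{CL}, who used $O(dn^2)$ projected Vandermonde determinants, the next result was obtained.

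\begin{theorem}[Ye et al.\ \cite{Ye}; Fu \cite{Fu}]\label{thm:YeFu}
We have $K_0(n,1)=1$, $K_0(n,2)\le2$, and $K_0(n,d)\le dn+1$ for $d\ge3$.
\end{theorem}

Carleo and Rossi \cite{CR} recently proved that two complex factors suffice for $d\le3$ in the Sobolev norms $H^1$ and $H^2$. Those norms allow the factors to have common zeros away from collisions, which uniform norms do not. To our knowledge, $dn+1$ has remained the best uniform bound for $d\ge3$.

\subsection{Our contributions}

Our results fall into two groups.
\begin{enumerate}[label=(\Roman*)]
\item Let $k\ge1$ and $d\ge2$. Put $N_m=\binom{m+d}{d}-1$, and write $n=k\lfloor n/k\rfloor+r$. Theorem~\ref{thm:deepsets} states that
\[
0\le M_k(n,d)-\big(\lfloor n/k\rfloor N_k+N_r\big)\le\max(d,3)\lceil n/k\rceil+1,
\]
and the inner function $\phi$ in the upper bound is a polynomial. For an arbitrary group $G$, Theorem~\ref{thm:G} gives $\mu_G\le M_k^G\le2\mu_G+1$, where $\mu_G<\binom{nd+k}{k}$ is computed from the stabilizers.
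\item Our main result, Theorem~\ref{thm:main}, states that for fixed $d\ge3$ and $k\ge0$,
\[
2\lfloor\log_2n\rfloor+1\le K_k(n,d)=o(n)\qquad(n\to\infty).
\]
It also shows that $K_k(n,2)$ is bounded independently of $n$, and that $dn+\binom{2kd+k}{k}$ factors suffice if they are required to be polynomials.
\end{enumerate}

Thus, for fixed $d$ and $k$, every $n$-antisymmetric $\calC^k$ function can be approximated by
\[
\sum_{j=1}^K\rho_j\Big(\sum_{i=1}^n\phi(\bx_i)\Big)\psi_j(\bx),\qquad K=o(n),\quad \phi:\R^d\to\R^{O(n)},
\]
with $\phi$ and the $\psi_j$ smooth and independent of the target and the accuracy. This improves both bounds of Theorem~\ref{thm:GTS}, and it improves the order of growth in Theorem~\ref{thm:YeFu} already for $k=0$. The lower bound shows that the bounded count of \cite{CR} has no analogue in the uniform norm for $d=3$, whatever the factors are. A complex factor counts here as two real ones.

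The sublinear bound is an existence result. It rests on the nilpotence theorem of stable homotopy theory, and we obtain no explicit rate. Its factors are not claimed to be polynomials or determinants. The exact growth of $K_k(n,d)$ for $d\ge3$ remains open.

\subsection{Structure of the paper}

Section~\ref{sec:approx} reduces universality to conditions on Taylor polynomials at single points. Section~\ref{sec:size} uses these conditions to prove the bounds, which are collected in Table~\ref{tab:summary}. The dependence of $K_k(n,d)$ on $n$ comes down to a question about one line bundle. Appendix~\ref{app:A} states the published results from topology that we use, and Appendix~\ref{app:B} proves the estimates for that bundle.

\section{$\calC^k$ approximation by fixed invariant and antisymmetric families}\label{sec:approx}

\subsection{Notation}

Fix $k$. The \emph{jet} of a function at $\bx$ is its Taylor polynomial of order $k$. Jets at $\bx$ form a finite-dimensional algebra $J_{\bx}$ with nilpotent maximal ideal $\fn_{\bx}$. The stabilizer $G_{\bx}$ acts on $J_{\bx}$. For $H\le G$, the subspace of $V$ fixed by $H$ is denoted by $V^H$.

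Let $\fm_{\bx}$ be the maximal ideal of the algebra $J_{\bx}^{G_{\bx}}$ of invariant jets, and put
\[
T_{\bx}=\fm_{\bx}/\fm_{\bx}^2,\qquad\mu(\bx)=\dim T_{\bx}.
\]
For invariant $f$, let $[f]_{\bx}\in T_{\bx}$ be the class of $f-f(\bx)$. Since $\fm_{\bx}$ is nilpotent, the jets of a family of invariant functions generate $J_{\bx}^{G_{\bx}}$ exactly when their classes span $T_{\bx}$. Finally, $I_{\bx}\subset J_{\bx}$ is the ideal generated by the jets of the $n$-antisymmetric polynomials.

\begin{lemma}\label{lem:interp}
Let $\chi$ be the trivial or the sign character of $G$. A jet at $\bx$ that transforms by $\chi$ under $G_{\bx}$ is the jet of a polynomial that transforms by $\chi$ under $G$.
\end{lemma}

\begin{proof}
By the Chinese remainder theorem, some polynomial $p$ has the given jet at $\bx$ and zero jet at the other points of the orbit. Take $|G_{\bx}|^{-1}\sum_{\sigma\in G}\chi(\sigma)\,p\circ\sigma$.
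\end{proof}

In particular, $I_{\bx}$ contains the jet of every $n$-antisymmetric $\calC^k$ function.

\subsection{$\calC^k$ approximation via $G$-invariant maps}

For the trivial group, the following criterion is a case of Nachbin's theorem \cite{Nachbin}. In general it is a finite-order counterpart of Schwarz's theorem on smooth invariants \cite{GSchwarz}.

\begin{theorem}[Criterion: $G$-invariant maps]\label{thm:critG}
Let $k\ge1$ and let $\Phi:V\to\R^M$ be $G$-invariant.
\begin{enumerate}[label=(\alph*)]
\item If $\Phi$ is $\calC^k$-universal on $\Omega$, then the classes $[\Phi_i]_{\bx}$ span $T_{\bx}$ at every interior point $\bx$ of $\Omega^n$.
\item If $\Phi$ is smooth, separates the orbits of $G$, and its classes span $T_{\bx}$ at every $\bx\in V$, then $\Phi$ is $\calC^k$-universal on every compact $\Omega$.
\end{enumerate}
\end{theorem}

We first match a target function along one fixed subspace.

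\begin{lemma}\label{lem:local}
Let $\Phi$ be as in (b), let $f$ be smooth and $G$-invariant, and let $\bx\in V$. There is a smooth function $\rho_{\bx}$, defined near $\Phi(\bx)$, such that $f-\rho_{\bx}\circ\Phi$ has zero jet at all points of $V^{G_{\bx}}$ near $\bx$.
\end{lemma}

\begin{proof}
Put $H=G_{\bx}$ and $U=V^H$. The coordinates of the orthogonal projection onto $U$ are $H$-invariant, so their jets at $\bx$ are polynomials in the jets of the $\Phi_i$. As $k\ge1$, the differential of $\Phi$ at $\bx$ is therefore injective on $U$. Choose a tuple $u$ of $\dim U$ components of $\Phi$ whose differential is invertible on $U$, and let $z$ be the orthogonal projection onto $U^\perp$. Then $(u,z)$ are coordinates near $\bx$, in which $U=\{z=0\}$ and $H$ acts linearly on $z$ alone.

Set $\Psi(u,z)=\Phi(u,z)-\Phi(u,0)$, and let $P$ be the algebra of $H$-invariant jets in $z$ at $z=0$. Restricting the hypothesis to the slice $u=u(\bx)$ shows that the components of $\Psi(u(\bx),\cdot)$ generate $P$. Choose monomials $\Psi^\beta$ that give a basis of $P$ on this slice. They give a basis for all nearby $u$ as well. By Cramer's rule, there are smooth functions $c_\beta$ with
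\[
f(u,z)=\sum_\beta c_\beta(u)\Psi(u,z)^\beta+O(|z|^{k+1}).
\]
The sum is a smooth function of $\Phi$, because $u$ consists of components of $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critG}]
(a) The jet of $\rho\circ\Phi$ lies in the subalgebra generated by the jets of the $\Phi_i$. This subalgebra is finite-dimensional and hence closed. By universality and Lemma~\ref{lem:interp}, it is all of $J_{\bx}^{G_{\bx}}$.

(b) Let $X$ be a closed ball about $0$ with $\Omega^n$ in its interior. Let $\mathcal D$ be the space of smooth invariant functions on $X$ that vanish near $\partial X$. By Theorem~\ref{thm:GTS} and a radial cutoff, it suffices to approximate members of $\mathcal D$ in $\calC^k(X)$.

Let $Z_r$ be the union of the subspaces $V^H$, $H\le G$, of dimension at most $r$. We prove by descending induction on $r$ that every $f\in\mathcal D$ vanishing near $Z_r$ can be approximated. This is trivial for $r=nd$, and $r=-1$ is the desired statement. Assume it for $r$, and let $f\in\mathcal D$ vanish near $Z_{r-1}$.

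Take $\bx\in Z_r\cap\supp f$. Every fixed subspace through $\bx$ contains $V^{G_{\bx}}$, and $\bx\notin Z_{r-1}$. Hence $Z_r$ coincides with $V^{G_{\bx}}$ near $\bx$. By Lemma~\ref{lem:local} and invariance, $f-\rho_{\bx}\circ\Phi$ has zero jets on $Z_r\cap N$, for some invariant open neighborhood $N\subset\operatorname{int}X$ of the orbit of $\bx$. Since $\Phi$ separates orbits, the compact set $\Phi(X\setminus N)$ misses $\Phi(\bx)$. So there is an open set $O_{\bx}\ni\Phi(\bx)$, on which $\rho_{\bx}$ is defined, with $X\cap\Phi^{-1}(O_{\bx})\subset N$.

Finitely many of these sets cover $\Phi(Z_r\cap\supp f)$. Choose functions $\beta_{\bx}\in\calC_c^\infty(O_{\bx})$ for them, with sum $1$ near this compact set, and put $\rho=\sum\beta_{\bx}\rho_{\bx}$. On $X$, the function
\[
g=f-\rho\circ\Phi=\sum(\beta_{\bx}\circ\Phi)(f-\rho_{\bx}\circ\Phi)+\Big(1-\sum\beta_{\bx}\circ\Phi\Big)f
\]
belongs to $\mathcal D$ and has zero jets on $Z_r$.

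Let $\theta_\delta$ be the indicator of the $2\delta$-neighborhood of $Z_r$, convolved with a radial mollifier of radius $\delta$. It is invariant, equals $1$ near $Z_r$, and satisfies $\partial^\alpha\theta_\delta=O(\delta^{-|\alpha|})$. On its support, Taylor's theorem gives $\partial^\alpha g=O(\delta^{k+1-|\alpha|})$ for $|\alpha|\le k$. Hence $\theta_\delta g\to0$ in $\calC^k(X)$ as $\delta\to0$. The induction hypothesis applies to $(1-\theta_\delta)g$, so $g$, and therefore $f$, can be approximated.
\end{proof}

\subsection{$\calC^k$ approximation via $n$-antisymmetric factors}

Here we use Whitney's spectral theorem \cite{Whitney}. It says that $f$ lies in the closure of an ideal of $\calC^k(V)$, for $\calC^k$ convergence on compact sets, if at each point $f$ has the same jet as some member of the ideal.

\begin{theorem}[Criterion: $n$-antisymmetric families]\label{thm:critA}
Let $k\ge0$ and let $\psi_1,\dots,\psi_K\in\calC^k(V)$ be $n$-antisymmetric. If the family is $\calC^k$-universal on $\Omega$, then its jets generate $I_{\bx}$ at every interior point of $\Omega^n$. If its jets generate $I_{\bx}$ at every $\bx\in V$, then it is $\calC^k$-universal on every compact $\Omega$.
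\end{theorem}

\begin{proof}
The first statement holds because ideals of $J_{\bx}$ are closed. For the second, Whitney's theorem provides $h_j\in\calC^k(V)$ with $\|f-\sum_jh_j\psi_j\|_{\calC^k}<\epsilon$. The projection onto antisymmetric functions does not increase this norm. It fixes $f$ and sends $h_j\psi_j$ to $g_j\psi_j$, where $g_j$ is the average of $h_j$ over $\calS_n$.
\end{proof}

\section{Sizes of the invariant and antisymmetric representations}\label{sec:size}

\subsection{Embedding dimensions of $G$-invariant and totally symmetric functions}

\begin{theorem}[$G$-invariant functions]\label{thm:G}
Let $k\ge1$ and $\mu_G=\max_{\bx}\mu(\bx)$. Then $nd\le\mu_G<\binom{nd+k}{k}$ and
\[
\mu_G\le M_k^G\le\mu_G+nd+1.
\]
The upper bound holds with a polynomial map $\Phi$.
\end{theorem}

\begin{theorem}[Totally symmetric functions]\label{thm:deepsets}
Let $k\ge1$ and $d\ge2$. Put $N_m=\binom{m+d}{d}-1$, $r=n-k\lfloor n/k\rfloor$ and $E=\lfloor n/k\rfloor N_k+N_r$. Then
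\[
E\le M_k(n,d)\le E+\max(d,3)\lceil n/k\rceil+1,
\]
and the upper bound holds with a polynomial $\phi$. If $k\ge n$, then $M_k(n,d)=\binom{n+d}{d}-1$.
\end{theorem}

For example, $9n/2\le M_2(n,3)\le6n+1$ for even $n$. The last assertion says that the embedding dimension of \cite{GTS} is optimal for $k\ge n$, apart from its one constant feature.

The upper bounds use generic linear projection. This device is familiar from Whitney's embedding theorem, and it is applied to orbit separation in \cite{DG}.

\begin{lemma}\label{lem:generic}
Let $C\subset\R^N$ be semialgebraic and closed under scalar multiplication, with $\dim C\le M$. Then almost every $A\in\R^{M\times N}$ satisfies $Ay\ne0$ for all nonzero $y\in C$.
\end{lemma}

\begin{proof}
The pairs $(y,A)$ with $y\in C$, $|y|=1$ and $Ay=0$ form a semialgebraic set of dimension at most $(M-1)+M(N-1)<MN$. Its projection to the matrices has measure zero.
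\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:G}]
We have $\mu(\bx)=nd$ when $G_{\bx}$ is trivial, and always $\mu(\bx)<\dim J_{\bx}=\binom{nd+k}{k}$. Scaling and translating a configuration moves it into the interior of $\Omega^n$ without changing $\mu$. The lower bound now follows from Theorem~\ref{thm:critG}(a).

Let $\eta=(\eta_1,\dots,\eta_N)$ generate the algebra of $G$-invariant polynomials. As $G$ is finite, $\eta$ separates orbits. By Lemma~\ref{lem:interp}, its classes span every $T_{\bx}$. Let $C\subset\R^N$ consist of the vectors
\[
t\,(\eta(\bx)-\eta(\bx'))\quad\text{and}\quad\big(\omega[\eta_i]_{\bx}\big)_{i=1}^N,\qquad t\in\R,\quad\bx,\bx'\in V,\quad\omega\in T_{\bx}^*.
\]
On the semialgebraic subset of $V^H$ where the stabilizer equals $H$, translation identifies the spaces $T_{\bx}$, and $[\eta_i]_{\bx}$ depends polynomially on $\bx$. Thus $C$ is semialgebraic, of dimension at most
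\begin{equation}\label{eq:M}
M=\max\Big\{2nd+1,\ \max_{\bx}\big(\mu(\bx)+\dim V^{G_{\bx}}\big)\Big\}\le\mu_G+nd+1.
\end{equation}
Take $A$ from Lemma~\ref{lem:generic} and put $\Phi=A\eta$. Then $\Phi$ separates orbits. If $\omega\in T_{\bx}^*$ annihilates all $[\Phi_i]_{\bx}$, then it annihilates all $[\eta_i]_{\bx}$, so $\omega=0$. Theorem~\ref{thm:critG}(b) therefore applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deepsets}]
The totally symmetric polynomials in $m$ points are generated by the power sums $\eta_\alpha=\sum_{i\le m}\bx_i^\alpha$ with $1\le|\alpha|\le m$ \cite{Briand}. Their products with at most $m$ factors are linearly independent. Indeed, for $s\le m$, the monomial $\bx_1^{\alpha_1}\cdots\bx_s^{\alpha_s}$ occurs in $\eta_{\alpha_1}\cdots\eta_{\alpha_s}$ and in no other product with at most $s$ factors. Hence there are no relations in degrees up to $m$, and this generating set is minimal.

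Suppose that $\bx$ consists of $\ell$ distinct points with multiplicities $\lambda_1,\dots,\lambda_\ell$. In coordinates centered at $\bx$, the algebra $J_{\bx}^{G_{\bx}}$ is the tensor product of the algebras just described for $m=\lambda_i$, truncated above degree $k$. Therefore
\[
\mu(\bx)=\sum_{i=1}^\ell N_{\min(k,\lambda_i)},\qquad\dim V^{G_{\bx}}=d\ell.
\]

If $h\ge0$ is a convex sequence with $h(0)=0$, then the maximum of $\sum_ih(\min(k,\lambda_i))$ over partitions of $n$ is $\lfloor n/k\rfloor h(k)+h(r)$. To see this, first split the parts exceeding $k$ into $k$ and ones. Then move units from smaller to larger parts, without exceeding $k$. Neither step decreases the sum. Taking $h(m)=N_m$ gives $\mu_{\calS_n}=E$, which proves the lower bound.

Next take $h(1)=2d$ and $h(m)=N_m+\max(d,3)$ for $m\ge2$. The increments of $h$ are $2d,\binom{d+1}2,\binom{d+2}3,\dots$ for $d\ge3$, and $4,4,4,5,6,\dots$ for $d=2$. So $h$ is convex. Also $N_m+d\le h(m)\le N_m+\max(d,3)$ for $m\ge1$, and $2nd=nh(1)$. Hence the number $M$ in \eqref{eq:M} is at most $E+\max(d,3)\lceil n/k\rceil+1$. When $\eta$ consists of power sums, $A\eta$ has the form $\sum_i\phi(\bx_i)$ with $\phi$ polynomial. Finally, if $k\ge n$, then $E=N_n$, and the $N_n$ power sums are themselves universal.
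\end{proof}

\subsection{Bounds for the number of $n$-antisymmetric factors}

Throughout this section, $b=\binom{2kd+k}{k}$.

\begin{theorem}[$n$-antisymmetric functions]\label{thm:main}
Let $k\ge0$ and $d\ge2$.
\begin{enumerate}[label=(\alph*)]
\item For fixed $k$ and $d$, we have $K_k(n,d)/n\to0$ as $n\to\infty$.
\item If $d\ge3$, then $K_k(n,d)\ge2\lfloor\log_2n\rfloor+1$.
\item If $d=2$, then $K_k(n,2)\le2(2k+1)(4k+b)$ for all $n$.
\item For all $n$, we have $d^{\min(k,\lfloor n/2\rfloor)}\le K_k(n,d)\le dn+b$.
\end{enumerate}
The factors can be chosen smooth in (a) and (c), and polynomial of degree at most $\binom n2$ in (d).
\end{theorem}

Call an index $i$ \emph{colliding} at $\bx$ if $\bx_i=\bx_j$ for some $j\ne i$. The first step is to show that only configurations with at most $2k$ colliding indices impose any condition.

\begin{lemma}\label{lem:ideal}
Suppose that the colliding indices at $\bx$ are exactly $1,\dots,s$. Then $I_{\bx}$ is generated by the jets of the antisymmetric polynomials in $\bx_1,\dots,\bx_s$, which are the constants if $s=0$. If $s>2k$, then $I_{\bx}=0$. In all cases, $\dim I_{\bx}/\fn_{\bx}I_{\bx}\le b$.
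\end{lemma}

\begin{proof}
The stabilizer of $\bx$ is contained in $\calS_s$, so the stated jets lie in $I_{\bx}$ by Lemma~\ref{lem:interp}. Conversely, expand an $n$-antisymmetric polynomial in monomials of $\bx_{s+1},\dots,\bx_n$. Its coefficients are antisymmetric in the first $s$ points.

Now use coordinates centered at $\bx$. In any monomial of an antisymmetric polynomial, coinciding points carry different exponent vectors. A cluster of $m\ge2$ points thus contributes degree at least $m-1\ge m/2$. This gives $I_{\bx}=0$ for $s>2k$. For $s\le2k$, the generators lie in the space of jets in $sd$ variables, whose dimension is at most $b$.
\end{proof}

\begin{lemma}\label{lem:poly}
There are $dn+b$ antisymmetric polynomials of degree at most $\binom n2$ whose jets generate $I_{\bx}$ for every $\bx\in V$.
\end{lemma}

\begin{proof}
Let $\Delta=(\Delta_1,\dots,\Delta_N)$ be the module generators of Theorem~\ref{thm:GTS}. Consider the pairs $(\bx,(\omega(\Delta_i))_i)$, where $\omega$ is a functional on $J_{\bx}$ that annihilates $\fn_{\bx}I_{\bx}$. After identifying $J_{\bx}$ with $J_0$ by translation, this condition is polynomial in $(\bx,\omega)$. The pairs therefore form a semialgebraic set. Its fibers over $V$ are linear spaces of dimension at most $b$, so its projection $C\subset\R^N$ has dimension at most $dn+b$.

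Choose $A$ with $dn+b$ rows by Lemma~\ref{lem:generic}. A functional on $I_{\bx}/\fn_{\bx}I_{\bx}$ that annihilates the components of $A\Delta$ annihilates those of $\Delta$, and so is zero. By Nakayama's lemma, the components of $A\Delta$ generate $I_{\bx}$.
\end{proof}

Let $F_n(\R^d)\subset V$ be the set of configurations of distinct points. Let $\kappa(n,d)$ be the least number of continuous antisymmetric functions on $F_n(\R^d)$ with no common zero. Families of this kind underlie \cite{CL,Ye}, and are called signature encoders in \cite{Fu}. The number $\kappa(n,d)$ is nondecreasing in $n$: fix one point, and let the others range over an open ball not containing it.

\begin{proposition}\label{prop:reduce}
We have $\kappa(n,d)\le K_k(n,d)\le(2k+1)(2kd+b)\,\kappa(n,d)$, with smooth factors in the upper bound. In particular, $K_0(n,d)=\kappa(n,d)$.
\end{proposition}

\begin{proof}
Away from collisions, $I_{\bx}=J_{\bx}$. By Theorem~\ref{thm:critA}, a universal family has no common zero on configurations of distinct points in an open ball inside $\Omega$. Such a ball is homeomorphic to $\R^d$, which gives the lower bound.

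For each $m\le n$ we need a family $\Theta_m$ of at most $\kappa(n,d)$ smooth antisymmetric functions on $(\R^d)^m$ that vanish to infinite order at collisions and have no other common zero. For $m\le1$, take $\{1\}$. Otherwise, start from a continuous antisymmetric map $\theta:F_m(\R^d)\to\R^{\kappa(m,d)}\setminus\{0\}$. It is a nowhere-zero section of a vector bundle over the manifold $F_m(\R^d)/\calS_m$, so it may be taken smooth. Let $(\beta_i)_{i\ge1}$ be a smooth symmetric partition of unity on $F_m(\R^d)$ with compact supports. Choose $\epsilon_i>0$ so that all derivatives of $\epsilon_i\beta_i\theta$ up to order $i$ are bounded by $2^{-i}$. The components of $\sum_i\epsilon_i\beta_i\theta$, extended by zero, form $\Theta_m$.

For $2\le s\le\min(2k,n)$, let $\mathcal P_s$ be the family of Lemma~\ref{lem:poly} for $s$ points. Put $\mathcal P_0=\{1\}$. For each of these values of $s$, each $p\in\mathcal P_s$ and each $\theta\in\Theta_{n-s}$, define
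\[
w(\bx)=p(\bx_1,\dots,\bx_s)\,\theta(\bx_{s+1},\dots,\bx_n)\prod_{i\le s<j}e^{-1/|\bx_i-\bx_j|^2},\qquad
\psi(\bx)=\sum_{\sigma\in\calS_n}\sgn(\sigma)\,w(\sigma.\bx).
\]
This gives at most $(2k+1)(2kd+b)\kappa(n,d)$ smooth antisymmetric functions $\psi$.

We verify the condition of Theorem~\ref{thm:critA} at $\bx$. By symmetry and Lemma~\ref{lem:ideal}, we may assume that the colliding indices are $1,\dots,s$ with $s\le2k$. Consider the functions built from this $s$. Each $w$ vanishes to infinite order wherever an index greater than $s$ collides. Hence only the terms with $\sigma\in\calS_s\times\calS_{n-s}$ contribute to the jet of $\psi$ at $\bx$, and this jet is $s!(n-s)!$ times that of $w$. Choose $\theta$ with $\theta(\bx_{s+1},\dots,\bx_n)\ne0$. Then the jet of $w$ is a unit times the jet of $p$. As $p$ ranges over $\mathcal P_s$, these jets generate $I_{\bx}$, by Lemmas~\ref{lem:ideal} and~\ref{lem:poly}.
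\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems~\ref{thm:upper} and~\ref{thm:lower} in Appendix~\ref{app:B} show that $\kappa(n,d)=o(n)$, and that $\kappa(n,d)\ge2\lfloor\log_2n\rfloor+1$ for $d\ge3$. With Proposition~\ref{prop:reduce}, they give (a) and (b). For (c), identify $\R^2$ with $\C$. As in \cite{Fu}, the real and imaginary parts of $\prod_{i<j}(\bx_i-\bx_j)$ show that $\kappa(n,2)\le2$.

The upper bound in (d) follows from Lemma~\ref{lem:poly} and Theorem~\ref{thm:critA}. For the lower bound, put $j=\min(k,\lfloor n/2\rfloor)$. Take an interior point $\bx$ whose only coincidences are $\bx_{2i-1}=\bx_{2i}$ for $i\le j$. The proof of Lemma~\ref{lem:ideal} shows that $I_{\bx}\subset\fn_{\bx}^j$. The $d^j$ products $\prod_{i\le j}(x_{2i-1,l_i}-x_{2i,l_i})$, with $1\le l_i\le d$, lie in $I_{\bx}$ by Lemma~\ref{lem:interp}. They are linearly independent modulo $\fn_{\bx}^{j+1}$, which contains $\fn_{\bx}I_{\bx}$. So $I_{\bx}$ needs at least $d^j$ generators.
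\end{proof}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
Quantity & Earlier upper bound & Lower bound & Upper bound\\\hline
$M_k(n,d)$, $k\ge1$, $d\geq2$ & $\binom{n+d}{d}$ & $E$ & $E+\max(d,3)\lceil n/k\rceil+1$\\
$K_k(n,2)$, $k\ge1$ & $\frac1{n+1}\binom{2n}{n}$ & $2^{\min(k,\lfloor n/2\rfloor)}$ & $O_k(1)$\\
$K_0(n,d)$, $d\ge3$ & $dn+1$ & $2\lfloor\log_2n\rfloor+1$ & $o(n)$\\
$K_k(n,d)$, $k\ge1$, $d\ge3$ & $\binom{\binom n2+dn}{dn}$ & $2\lfloor\log_2n\rfloor+1$ & $o(n)$\\\hline
\end{tabular}
\caption{Summary of the bounds. The number $E$ is defined in Theorem~\ref{thm:deepsets}, and asymptotics are for fixed $d$ and $k$.}
\label{tab:summary}
\end{table}

\appendix

\section{Necessary background from algebraic topology}\label{app:A}

Fix $d\ge2$ and let $B=B_n=F_n(\R^d)/\calS_n$. The permutation representation defines a real vector bundle $\xi$ of rank $n$ over $B$. Put $L=\det\xi$ and $\Lambda=L\otimes\C$. Antisymmetric functions on $F_n(\R^d)$ are sections of $L$. Thus $\kappa(n,d)$ is the least $K$ for which the direct sum $KL$ has a nowhere-zero section.

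The space $B$ is homotopy equivalent to a finite connected CW complex of dimension
\[
D=(d-1)(n-1);
\]
see \cite[Section 3]{BZ}. We replace $B$ by this complex when convenient, and write $B^{(p)}$ for its skeleta. General position already gives $\kappa(n,d)\le D+1$.

The following consequence of the determination of the order of $\xi$ in \cite{CCKN} is what makes our estimates uniform in $n$.

\begin{theorem}[Cohen, Cohen, Kuhn and Neisendorfer]\label{thm:CCKN}
The class $[\xi]-n\in KO(B)$ has finite order, and the $2$-primary part of this order divides $2^d$.
\end{theorem}

Let $\bS$ be the sphere spectrum and $MU$ the complex cobordism spectrum. After localization at $2$, let $\bI$ be the fiber of the unit $\bS\to MU$. Let $\nu(D)$ be the least $\nu$ such that $\bI^{\wedge\nu}\wedge\tau_{\le D}\bS\to\tau_{\le D}\bS$ is null. This is the $MU$-exponent of nilpotence of the Postnikov truncation $\tau_{\le D}\bS$. The next theorem is a form of the nilpotence theorem \cite{DHS}, and a proof appears in \cite{Mathew}. Burklund \cite{Burklund} used the resulting vanishing curve to bound torsion in the stable stems.

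\begin{theorem}[Hopkins and Smith]\label{thm:HS}
We have $\nu(D)=o(D)$ as $D\to\infty$.
\end{theorem}

If a finite spectrum $X$ has cells of dimension at most $D$, then $[X,\bS]=[X,\tau_{\le D}\bS]$. Consequently, a $2$-local map $X\to\bS$ that lifts to $\bI^{\wedge\nu(D)}$ is null.

We also need stable Euler classes. The fiberwise unreduced suspension of a fibration $Z\to B$ has two sections, given by the poles. Take one as the base section and stabilize fiberwise. The homotopy class of the other is the \emph{stable Euler class} $e(Z)$. It is natural for maps over $B$. For the sphere bundle $S(W)$ of a vector bundle $W$, it is the class $e(W)\in[B^{-W},\bS]$ induced by the zero section, where $B^{-W}$ is the Thom spectrum.

\begin{theorem}[See Klein and Williams \cite{KW}]\label{thm:KW}
If the fibers of $Z\to B$ are $p$-connected, $p\ge1$, and $e(Z)=0$, then $Z$ has a section over $B^{(2p+1)}$.
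\end{theorem}

Indeed, a nullhomotopy of $e(Z)$ is a section of the fibration whose fiber consists of the paths between the poles in $\Omega^\infty\Sigma^\infty\Sigma Z_x$. By Freudenthal's theorem, the natural map from the fiber $Z_x$ to this path space is $(2p+1)$-connected.

Finally, $KU$ denotes complex $K$-theory. By \cite{Adams}, the group $\widetilde{KU}{}^0(\RP^m)$ is cyclic of order $2^{\lfloor m/2\rfloor}$. It is generated by the complexified tautological bundle minus $1$.

\section{Necessary results on the sign bundle}\label{app:B}

\subsection{Sublinear growth of $\kappa(n,d)$}

\begin{theorem}\label{thm:upper}
For fixed $d\ge2$, we have $\kappa(n,d)=o(n)$.
\end{theorem}

The proof has three steps. We show that a low power of the Euler class of $\Lambda$ vanishes in complex cobordism, transfer this to stable cohomotopy, and then turn stable vanishing into an actual section. For an integer $v\ge1$, put
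\[
t=2^v,\qquad c=2^d(d+v)+1.
\]
These numbers do not depend on $n$, and $c/t\to0$ as $v\to\infty$. Let $y\in MU^2(B)_{(2)}$ be the first Chern class, that is, the Euler class, of $\Lambda$.

\begin{lemma}\label{lem:MU}
The class $y^c$ restricts to zero on $B^{(t-1)}$.
\end{lemma}

\begin{proof}
Work in the commutative ring $R=MU^{2*}(B^{(t-1)})_{(2)}$, and put $q=2^d$. Let $\gamma(T)=1+\sum_{i\ge1}\gamma_iT^i$ be the Chern polynomial of $\xi\otimes\C$. For dimension reasons the $\gamma_i$ are nilpotent, and $\gamma_i=0$ for $i\ge t$.

By Theorem~\ref{thm:CCKN}, $u=\gamma(T)^q$ satisfies $u^o=1$ for some odd $o$. The element $1+u+\dots+u^{o-1}$ is $o$ plus a nilpotent, so it is a unit. Therefore
\[
\gamma(T)^q=1.
\]
Reducing this identity modulo $2$ gives $\gamma_i^q\in2R$ for all $i$. Differentiating it gives $q\gamma'(T)=0$, that is, $qi\gamma_i=0$. Since odd integers are invertible and only $i<2^v$ matter, we get $2^{d+v}\gamma_i=0$.

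We have $MU^*(BU(n))=MU^*[[\gamma_1,\dots,\gamma_n]]$, and the first Chern class of the determinant bundle has zero constant term. So $y$ lies in the ideal of $R$ generated by the $\gamma_i$. It follows that $2^{d+v}y=0$, and that $y^q=2z$ for some $z\in R$. Hence $y^c=(2z)^{d+v}y=0$.
\end{proof}

\begin{lemma}\label{lem:stable}
If $m\ge c\,(\nu(D)+D/t)$, then $e(m\Lambda)=0$.
\end{lemma}

\begin{proof}
First invert $2$. The bundle $\Lambda$ is pulled back from some $\RP^{2N}$. The Thom spectrum of $-\Lambda$ over $\RP^{2N}$ is then equivalent to the sphere $\bS^{-2}$, and $[\bS^{-2},\bS]=0$. So $e(\Lambda)$, and hence $e(m\Lambda)$, is $2$-power torsion. From now on we localize at $2$.

For each subcomplex $Y\subset B$ and each $s\ge0$, the zero section of $\Lambda$ gives a map $a:Y^{-(s+1)\Lambda}\to Y^{-s\Lambda}$, natural in $Y$. We have $e(m\Lambda)=(a^m)^*(1)$.

Put $\nu=\nu(D)$ and $\ell=\lfloor D/t\rfloor+1$. The cofiber $Q=\bS/\bI^{\wedge\nu}$ is filtered with layers $Q_i=MU\wedge\bI^{\wedge i}$, for $0\le i<\nu$. These layers are $MU$-modules. The complex $B$ is filtered by $Y_j=B^{(jt-1)}$, with $Y_0=\emptyset$ and $Y_\ell=B$. The function spectrum
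\[
X_s=F(B^{-s\Lambda},Q)\simeq F(B^{-s\Lambda},\bS)\wedge Q
\]
is therefore a smash product of two finitely filtered spectra. Its total filtration has the $\nu+\ell-1$ layers
\[
\bigvee_{i+j=r}F\big(Y_{j+1}^{-s\Lambda}/Y_j^{-s\Lambda},\,Q_i\big),\qquad0\le r\le\nu+\ell-2.
\]
The map $(a^c)^*:X_s\to X_{s+c}$ preserves this filtration and the displayed summands. Under the Thom isomorphisms, it acts on the homotopy groups of a summand as multiplication by $y^c$ on $Q_i^*(Y_{j+1},Y_j)$.

By Lemma~\ref{lem:MU}, the class $y^c$ comes from $MU^*(B,Y_1)$. This multiplication therefore factors through the diagonal
\[
Y_{j+1}/Y_j\longrightarrow(Y_{j+1}/Y_j)\wedge(B/Y_1).
\]
The source has dimension less than $(j+1)t$. Apart from the base point, the target has cells only in dimensions at least $(j+1)t$. So the diagonal is null.

Thus $(a^c)^*$ is zero on the homotopy groups of every layer, and it raises the filtration of every homotopy class by at least one. Since $m\ge c(\nu+\ell-1)$, the map $(a^m)^*$ is zero on $\pi_*X_0$. Hence $e(m\Lambda)$ has zero image in $Q$-cohomology, and it lifts to $\bI^{\wedge\nu}$. As $B^{-m\Lambda}$ has cells of dimension at most $D$, the class is zero.
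\end{proof}

Theorem~\ref{thm:KW} alone gives a section only when the rank exceeds about $D/2$. We remove this restriction by iterating it, using fiberwise joins as in A.~S.~Schwarz's theory of the genus \cite{ASchwarz}. Each additional copy of the bundle doubles the range of dimensions.

\begin{lemma}\label{lem:double}
Let $W$ be a real vector bundle of rank $w\ge2$ over $B$ with $e(W)=0$. For every $j\ge1$, the bundle $jW$ has a nowhere-zero section over the skeleton of dimension $2^{j-1}w-1$.
\end{lemma}

\begin{proof}
The case $j=1$ holds because $S^{w-1}$ is $(w-2)$-connected. Suppose that $S(jW)$ has a section over $B^{(p)}$, where $p=2^{j-1}w-1$. Replace the inclusion $B^{(p)}\to B$ by an equivalent fibration $Y\to B$. Its fibers are $(p-1)$-connected. By homotopy lifting, the section gives a map $Y\to S(jW)$ over $B$.

Let $Z=Y*_BS(W)$ be the fiberwise join. Its fibers are $p$-connected, and there are maps over $B$
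\[
S(W)\longrightarrow Z\longrightarrow S(jW)*_BS(W)=S((j+1)W).
\]
The first map shows, by naturality, that $e(Z)=0$. By Theorem~\ref{thm:KW}, $Z$ has a section over the skeleton of dimension $2p+1=2^jw-1$. Composing it with the second map completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix an integer $h\ge1$, and choose $v$ with $c/t<2^{-h-1}$. Put $m=\lceil2^{-h-1}(D+1)\rceil$. By Theorem~\ref{thm:HS}, we have $m\ge c(\nu(D)+D/t)$ for all large $n$. Lemma~\ref{lem:stable} then gives $e(W)=0$ for $W=m\Lambda=2mL$. Its rank $w=2m$ satisfies $2^hw-1\ge D$. By Lemma~\ref{lem:double}, $(h+1)W$ has a nowhere-zero section over all of $B$. Hence $\kappa(n,d)\le2m(h+1)$, and
\[
\limsup_{n\to\infty}\frac{\kappa(n,d)}n\le\frac{(d-1)(h+1)}{2^h}.
\]
Letting $h\to\infty$ proves the theorem.
\end{proof}

\subsection{A logarithmic lower bound for $\kappa(n,d)$}

\begin{theorem}\label{thm:lower}
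If $d\ge3$, then $\kappa(n,d)\ge2\lfloor\log_2n\rfloor+1$.
\end{theorem}

By restriction and monotonicity, we may assume that $d=3$ and that $n$ is a power of two. We show that the order of $\Lambda-1$ in $KU^0(B_n)$ is at least $n$. The argument adapts to $K$-theory the classical fact that, in a homotopy commutative $H$-space, squaring an even-dimensional class can raise its Bockstein order; compare \cite{Browder}.

Let $P_q=\bS^{-1}\cup_qe^0$ be a Moore spectrum. For a spectrum $X$, we have $KU_0(X;\Z/q)=[P_q,KU\wedge X]$. There is an evaluation pairing
\[
\langle\cdot,\cdot\rangle:KU^0(X)\times KU_0(X;\Z/q)\longrightarrow KU^0(P_q)=\Z/q.
\]
A space is regarded as a spectrum after adding a disjoint base point.

\begin{lemma}\label{lem:square}
Let $d=3$. For $n=2,4,8,\dots$, there is a class $z_n\in KU_0(B_n;\Z/n)$ such that $\langle\Lambda,z_n\rangle$ is odd and $\langle1,z_n\rangle$ is even.
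\end{lemma}

\begin{proof}
We have $B_2\simeq\RP^2$, with $L$ the tautological bundle. The reduced suspension spectrum of $\RP^2$ is $\Sigma^2P_2$. Bott periodicity turns its identity map into a reduced class $z_2$, and pairing with $z_2$ is an isomorphism $\widetilde{KU}{}^0(\RP^2)\to\Z/2$. This settles $n=2$.

Suppose that $z_n$ is given. Define $u:B_n\times B_n\to B_{2n}$ by placing the two configurations in disjoint balls. Then $u^*\Lambda=\Lambda\boxtimes\Lambda$. Moving the balls around each other shows that $u$ is homotopic to its composite with the exchange of factors. Put $P=P_n$ and
\[
g=u_*(z_n\times z_n):P\wedge P\longrightarrow KU\wedge(B_{2n})_+.
\]
As $KU$ is homotopy commutative, $g\tau\simeq g$, where $\tau$ exchanges the factors of $P\wedge P$. Let $C$ be the mapping cone of a cellular representative of $1-\tau:(P\wedge P)^{(-1)}\to P\wedge P$. Then $g$ extends to a map $\bar g:C\to KU\wedge(B_{2n})_+$. Extended $KU$-linearly, $\bar g$ induces maps $\bar g_*$ and $\bar g^*$ in $K$-homology and $K$-cohomology, which are adjoint for the pairing.

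The cells of $C$ have dimensions $-2$, $-1$ and $0$. Write $\alpha$ and $\beta$ for the cells of $P$, with $\partial\beta=n\alpha$, and write $[\,\cdot\,]$ for the cone on a cell. Then
\[
\partial(\beta\beta)=n(\alpha\beta+\beta\alpha),\qquad
\partial[\alpha\beta]=\alpha\beta-\beta\alpha\pm n[\alpha\alpha].
\]
Since $n$ is even, $\zeta=\beta\beta+n[\alpha\beta]$ is a cycle modulo $2n$.

The coefficients of $KU$, integrally and modulo $2n$, lie in even degrees. The Atiyah--Hirzebruch spectral sequences of $C$ and $P\wedge P$ therefore collapse at the second page, as there is no room for a third differential. In particular, there is a class $\tilde\zeta\in KU_0(C;\Z/2n)$ whose image in $KU_0(C/C^{(-1)};\Z/2n)$ is the cellular chain $\zeta$. Put $z_{2n}=\bar g_*\tilde\zeta$.

Let $\theta$ be $1$ or $\Lambda$, and let the integer $s$ represent $\langle\theta,z_n\rangle$. Since $u^*\theta=\theta\boxtimes\theta$, the restriction of $\bar g^*\theta$ to $P\wedge P$ is $s^2$ times the class of the top cell. Thus $\bar g^*\theta$ vanishes on $C^{(-2)}$. As $KU^0(\bS^{-1})=0$, it vanishes on $C^{(-1)}$ too. So it comes from an element $\omega\in KU^0(C/C^{(-1)})$, which is an integral cellular cochain in degree $0$.

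By the collapse of the spectral sequence, the top class of $P\wedge P$ has order exactly $n$. Hence $\omega(\beta\beta)\equiv s^2\pmod n$, and
\[
\langle\theta,z_{2n}\rangle=\omega(\beta\beta)+n\,\omega([\alpha\beta])\equiv s\pmod2.
\]
Both parities are therefore preserved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d=3$ and $n=2^j$. By Lemma~\ref{lem:square}, pairing with $z_n$ sends $\Lambda-1$ to a generator of $\Z/n$. On the other hand, $K$ antisymmetric functions with no common zero define a map $B_n\to\RP^{K-1}$ that pulls the tautological bundle back to $L$. Hence $2^{\lfloor(K-1)/2\rfloor}(\Lambda-1)=0$. It follows that $\lfloor(K-1)/2\rfloor\ge j$, that is, $K\ge2j+1$.
\end{proof}

\end{document}
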